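# A SHORT PROOF OF THE BICKEL–ROSENBLATT THEOREM ON THE MAXIMUM DEVIATION OF DENSITY ESTIMATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of the double exponential limit law for the maximum normalized deviation of a kernel density estimate from its mean. The hypotheses are those of Bickel and Rosenblatt, slightly weakened. They allow weight functions that have unbounded support or that jump at the ends of their support. A single interpolation compares the estimate with independent copies of a Gaussian process on a short interval whose maximum can be computed directly. No strong approximation and no limit theorem for Gaussian extremes is used.

*Key words and phrases.* Kernel density estimate, maximum deviation, confidence band, Slepian interpolation, reflection principle.

## 1. Introduction

Suppose that $X_1,\dots,X_n$ is a random sample from a distribution $F$ with density $f$. Given a bounded integrable weight function $w$ and a bandwidth $b=b(n)$, one estimates $f$ by

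$$f_n(x)=\frac1{nb}\sum_{k=1}^n w\Big(\frac{x-X_k}{b}\Big).\tag{1.1}$$

The main theorem of Bickel and Rosenblatt [3, Theorem 3.1] gives the limit law of

$$M_n=\sup_{0\le x\le1}\Big(\frac{nb}{\lambda f(x)}\Big)^{1/2}|f_n(x)-Ef_n(x)|,\qquad \lambda=\int w^2 .\tag{1.2}$$

The purpose of this paper is to prove that theorem briefly and from first principles. The separate results of [3] on quadratic deviations are not treated.

The assumptions are numbered as in [3]. The last is needed only for the confidence band.

**A1.** $\int w=1$, and one of the following holds: (a) $w$ is absolutely continuous on some interval $[-A,A]$ and is zero elsewhere; (b) $w$ is absolutely continuous on the line and $w'\in L^1\cap L^2$.

**A2.** $f$ is a bounded, continuous, strictly positive function.

**A3.** $f^{1/2}$ is Lipschitz, and $\int|zw(z)|\,dz<\infty$.

**A4.** $f$ has a bounded second derivative, $w$ is even, and $\int z^2|w(z)|\,dz<\infty$.

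The moment condition in A3 is weaker than the one in [3]. Put $K_1=[w^2(A)+w^2(-A)]/(2\lambda)$ in case (a), and $K_1=0$ otherwise. If $K_1=0$, put $K_2=\int(w')^2/(2\lambda)$. As in [3], $K_2$ is then understood to be finite, since it enters the centering. Define

$$u=(2|\log b|)^{1/2},\qquad d_n=u+\frac{\log c_n}{u},\qquad 
c_n=\begin{cases}K_1u/(2\pi)^{1/2}&\text{if }K_1>0,\\ (2K_2)^{1/2}/(2\pi)&\text{if }K_1=0.\end{cases}\tag{1.3}$$

The theorem, stated in Section 3, concerns $u(M_n-d_n)$. Its most familiar consequence is the following.

**COROLLARY.** *Assume A1–A4 and let $b=n^{-\delta}$ with $\frac15<\delta<1$. Then for every real $z$,*

$$P\Big[|f_n(x)-f(x)|\le\Big(\frac{\lambda f_n(x)}{nb}\Big)^{1/2}\Big(d_n+\frac zu\Big)\ \text{ for all }0\le x\le 1\Big]\to e^{-2e^{-z}}.$$

The proofs known to us rest on two separate theories. First the estimate is approximated by a Gaussian process. This is done by a Skorohod imbedding in [3], and in later work by the construction of Komlós, Major and Tusnády [9] (see [8], [14]) or by the coupling of Chernozhukov, Chetverikov and Kato [6]. Then one applies the extreme value theory of stationary Gaussian processes. To cover both kinds of weight function, this takes Pickands' theorem [12], the values of two of his constants, and an argument for asymptotic independence [10, Chapter 12]. A more direct proof of Pickands' theorem is given by Albin and Choi [1], and [7] is a recent account.

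We use neither theory. No coupling is constructed, and the limiting Gaussian process never appears. One interpolation formula takes care of the non-normality, the local shape of the covariance and the dependence between distant points. It leaves us with the tail of a $\chi$ variable with two or three degrees of freedom. Beyond elementary analysis, we quote only Doob's maximal inequality, Gaussian integration by parts and the reflection principle.

The individual devices are not new. The interpolation goes back to Slepian [17]. Its use for sums of independent vectors, with one summand left out, follows Röllin [15] and Chernozhukov, Chetverikov and Kato [5]. Exponential smoothing of a maximum is used in [5] and by Chatterjee [4]. Our treatment of weakly correlated pairs adapts the estimate of Berman [2]; compare [10, Chapter 4]. Bounding a Gaussian process on short intervals by special ones is classical; see Pickands [11] and, for the cosine process, [10, Chapters 7 and 8]. The process with triangular covariance was studied by Slepian [16], and the identity we use for its maximum is the fixed-time case of a theorem of Pitman [13]. What we have not found in the literature is the direct one-sided comparison of the estimate with these special processes, which makes the two theories unnecessary.

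Section 2 contains the comparison, and Section 3 the theorem and its proof. The two special processes are handled in Appendix A. Appendix B records three elementary facts about a covariance function.

## 2. Approximations

Assume A1–A3 and

$$b\to0,\qquad nb/|\log b|^{12}\to\infty .\tag{2.1}$$

Throughout, $n$ is large, and $C$ denotes constants that do not depend on $n$. Set

$$T=1/b=e^{u^2/2},\qquad q=u^{-10},\qquad \beta=u^4 .$$

Any fixed power of $u$ is $T^{o(1)}$. After rescaling time, $M_n=\sup_{0\le t\le T}|Y(t)|$, where

$$Y(t)=\sum_{k=1}^n\frac{w(t-X_k/b)-Ew(t-X_k/b)}{[\lambda nb f(bt)]^{1/2}} .\tag{2.2}$$

The summands are bounded in absolute value by $\varepsilon=C(nb)^{-1/2}$, and (2.1) gives $\beta^3\varepsilon\to0$.

Since $e^y\le1+y+\frac12y^2e^{|y|}$, a sum $\zeta$ of independent centered variables, each bounded in absolute value by $l$, satisfies

$$Ee^{\zeta}\le\exp\{\tfrac12e^{l}\operatorname{Var}\zeta\}.\tag{2.3}$$

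Let $r(t)=\lambda^{-1}\int w(z)w(z+t)\,dz$.

**PROPOSITION 2.1.** *Uniformly in $s,t\in[0,T]$, $\operatorname{Cov}(Y(s),Y(t))=r(t-s)+O(b)$.*

PROOF. The covariance, multiplied by $\lambda[f(bs)f(bt)]^{1/2}$, equals

$$\int w(s-z)w(t-z)f(bz)\,dz-b\int w(s-z)f(bz)\,dz\int w(t-z)f(bz)\,dz .$$

The second term is $O(b)$. Because $f^{1/2}$ is bounded and Lipschitz,

$$|f(bz)-[f(bs)f(bt)]^{1/2}|\le Cb(|s-z|+|t-z|).$$

By A3, the first term is therefore $\lambda[f(bs)f(bt)]^{1/2}r(t-s)+O(b)$. Finally, $f$ is bounded away from zero on $[0,1]$. ∎

The next proposition allows us to work on a grid of mesh $q$. It uses a crude form of the oscillation bound for the empirical process (cf. Stute [18]).

**PROPOSITION 2.2.** *With probability tending to one, $|Y(t)|\le(1+Cb)|Y(s)|+Cu^{-2}$ for all $s,t\in[0,T]$ with $|s-t|\le q$.*

PROOF. Let $\Delta(y)=\#\{k:F(X_k)\le y\}-ny$. Divide $[0,1]$ into equal cells of length $a$, where $bq\sup f\le a\le2bq\sup f$. On each cell, the increments of $\Delta$ from the left end have the law of $\Delta$ on $[0,a]$.

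The process $\Delta(y)/(1-y)$ is a martingale, so

$$N_y=\exp\{\pm u^5(nb)^{-1/2}\Delta(y)/(1-y)\}$$

is a positive submartingale for either sign. Doob's inequality $P[\sup_{y\le a}N_y>z]\le EN_a/z$ and (2.3) give

$$P\Big[\sup_{y\le a}|\Delta(y)|>(nb)^{1/2}u^{-2}\Big]\le2\exp\{-u^3+Cu^{10}a/b\}\le Ce^{-u^3}.$$

There are $O(T/q)=o(e^{u^3})$ cells. Hence, with probability tending to one,

$$|\Delta(y)-\Delta(y')|\le3(nb)^{1/2}u^{-2}\quad\text{whenever }|y-y'|\le a.\tag{2.4}$$

By A1, $w$ has bounded variation and vanishes at $\pm\infty$. In this proof we may take it to be right continuous: the $X_k$ are almost surely distinct, so setting $w(A)=0$ changes $Y$ uniformly by $O(\varepsilon)=o(u^{-2})$. Writing $w(y)=\int 1\{z\le y\}\,dw(z)$, we obtain

$$f^{1/2}(bt)Y(t)=(\lambda nb)^{-1/2}\int\Delta\big(F(bt-bz)\big)\,dw(z).$$

On the event (2.4), the right side changes by at most $Cu^{-2}$ when $t$ is replaced by $s$. Since $f^{1/2}(bs)/f^{1/2}(bt)\le1+Cb$, the assertion follows. ∎

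Now let $I$ be a finite set and $v$ a real number. As a smooth substitute for the indicator of $\{\max_i y_i\le v\}$ in $\mathbb R^I$, we take

$$H(y)=e^{-S},\qquad S=\sum_{i\in I}\eta_i,\qquad\eta_i=e^{\beta(y_i-v)} .$$

Subscripts on $H$ denote partial derivatives. The first derivatives $H_i=-\beta\eta_iH$ are bounded, and

$$H_{ij}=\beta^2(\eta_i\eta_j-\delta_{ij}\eta_i)H,\qquad\sum_{i,j}|H_{ij}|\le\beta^2(S^2+S)e^{-S}\le\beta^2 .\tag{2.5}$$

In particular, $H_{ij}\ge0$ for $i\ne j$.

**PROPOSITION 2.3.** *Let $U$ be a sum of $n$ independent, identically distributed, centered vectors in $\mathbb R^I$ whose coordinates are bounded in absolute value by $\varepsilon\le1/(2\beta)$. Suppose that the covariance matrix $\Gamma$ of $U$ has $\Gamma_{ii}\le2$. Let $V$ be an independent centered Gaussian vector with covariance matrix $D$, and put $Z_\theta=\theta^{1/2}U+(1-\theta)^{1/2}V$. Then*

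$$EH(U)-EH(V)=\frac12\int_0^1\sum_{i,j}(\Gamma_{ij}-D_{ij})\,EH_{ij}(Z_\theta)\,d\theta+O(\beta^3\varepsilon),\tag{2.6}$$

*where the implied constant is absolute.*

PROOF. Suppose that $\max_i|z_i|\le\varepsilon$. Along the segment $y+sz$, $0\le s\le1$, we have $|d\eta_i/ds|\le\beta\varepsilon\eta_i$, so each $\eta_i$ stays within a factor 2 of its value at $y$. Differentiating $H_{ij}$ along the segment gives

$$|H_{ij}(y+z)-H_{ij}(y)|\le8\beta^3\varepsilon L_{ij}(y),\qquad L_{ij}=(\eta_i\eta_j+\delta_{ij}\eta_i)(1+S)e^{-S/2}.\tag{2.7}$$

The sum $\sum_{i,j}L_{ij}=S(1+S)^2e^{-S/2}$ is bounded by an absolute constant.

Let $\xi$ be one of the summands of $U$, and put $Z'=Z_\theta-\theta^{1/2}\xi$. Gaussian integration by parts states that $EV_ig(V)=\sum_jD_{ij}E\partial_jg(V)$ for smooth $g$ with bounded gradient. For $0<\theta<1$ it yields

$$2\frac{d}{d\theta}EH(Z_\theta)=n\theta^{-1/2}\sum_iE\,\xi_iH_i(Z_\theta)-\sum_{i,j}D_{ij}EH_{ij}(Z_\theta).$$

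As $\xi$ is centered and independent of $Z'$, we have $E\,\xi_iH_i(Z')=0$. The first term on the right is therefore

$$n\sum_{i,j}\int_0^1E\,\xi_i\xi_jH_{ij}(Z'+s\theta^{1/2}\xi)\,ds .$$

Replace the argument of $H_{ij}$ by $Z'$. By (2.7), independence and $nE|\xi_i\xi_j|\le2$, the error is $O(\beta^3\varepsilon)$. What remains is $\sum\Gamma_{ij}EH_{ij}(Z')$. By (2.7) again, replacing $Z'$ by $Z_\theta$ here costs $O(\beta^3\varepsilon)$. Now integrate over $\theta$. ∎

We apply this to the values of $\pm Y$ on the grid $G=q\mathbb Z\cap[0,T]$. Let $I=I(n)$ be a nonempty subset of $G\times\{-1,1\}$. For $i=(t,\sigma)$ and $j=(t',\sigma')$ in $I$, put

$$U_i=\sigma Y(t),\qquad R_{ij}=\sigma\sigma'r(t-t').$$

Let $V$ be any centered Gaussian vector indexed by $I$ whose covariance matrix has $D_{ii}=1$. Fix $\rho\in[0,1)$, independent of $n$, and call a pair $(i,j)$ *weak* if $D_{ij}=0$ and $R_{ij}\le\rho$.

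**PROPOSITION 2.4.** *Let $v\sim u$. If $R_{ij}\le D_{ij}$ for every pair that is not weak, then*

$$P[\max_iU_i\le v-u^{-2}]\le P[\max_iV_i\le v+u^{-2}]+o(1).\tag{2.8}$$

*If instead $R_{ij}\ge D_{ij}$ for every pair that is not weak, then (2.8) holds with $U$ and $V$ interchanged.*

PROOF. We have $|I|=T^{1+o(1)}$ and $e^{\beta u^{-2}}=T^2$. Hence, uniformly in $y$,

$$1\{\max y_i\le v-u^{-2}\}-o(1)\le H(y)\le1\{\max y_i\le v+u^{-2}\}+o(1).$$

It is thus enough to show that $EH(U)-EH(V)$ is at most $o(1)$ in the first case and at least $-o(1)$ in the second.

Take $V$ independent of $U$ and use (2.6). By Proposition 2.1 and (2.5), we may replace $\Gamma$ by $R$ at a cost $O(b\beta^2)=o(1)$. The diagonal terms then vanish. The off-diagonal terms that are not weak have the required sign, because $H_{ij}\ge0$. It remains to show that the weak pairs contribute $o(1)$.

Put $\tau=v/(1+\rho)$, so that $0<\tau\le\beta$. Since $\eta e^{-\eta}\le\min(\eta,1)\le\eta^{\tau/\beta}$, for $i\neq j$ we have

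$$0\le H_{ij}(y)\le\beta^2e^{\tau(y_i+y_j-2v)}.$$

For a weak pair, both $U_i+U_j$ and $V_i+V_j$ have variance at most $2(1+\rho)+O(b)$. As $\tau\varepsilon\to0$, (2.3) gives

$$EH_{ij}(Z_\theta)\le\beta^2\exp\{\tau^2(1+\rho+o(1))-2\tau v\}=T^{-2/(1+\rho)+o(1)},$$

uniformly in $\theta$ and in the pair. By Lemma B1(iii), $\sum_{i,j}|R_{ij}|\le C|I|/q=T^{1+o(1)}$. The weak pairs therefore contribute at most $T^{1-2/(1+\rho)+o(1)}$ in absolute value, and this tends to zero. ∎

## 3. The maximum absolute deviation

**THEOREM 3.1** (Bickel and Rosenblatt). *Assume A1–A3, with $K_2<\infty$ if $K_1=0$. Suppose that $b\to0$ and $nb/|\log b|^{12}\to\infty$. Then for every real $x$,*

$$P[u(M_n-d_n)<x]\to e^{-2e^{-x}}.\tag{3.1}$$

REMARK 1. The bandwidths $b=n^{-\delta}$, $0<\delta<\frac12$, of [3] are covered, and so are those with $\frac12\le\delta<1$. We claim no novelty for the wider range (see [6], [14]), and we have not tried to lower the exponent 12.

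REMARK 2. For $b=n^{-\delta}$, the constants (1.3) are those displayed after (1.2) in [3], and they agree with Theorem A1 there. The formulas in the statement of [3, Theorem 3.1] differ from them by two misprints: a sign in the first case and a missing square root in the second.

PROOF. Fix $x$, and call a sequence $v=d_n+x/u+o(1/u)$ a *level*. Adding $O(u^{-2})$ to a level gives another level. Every level satisfies

$$v\sim u,\qquad c_ne^{-v^2/2}\sim e^{-x}/T .\tag{3.2}$$

We shall show that $P[M_n\le v]\to\exp(-2e^{-x})$ for every level $v$. Applied to $d_n+x/u$ and $d_n+x/u-u^{-2}$, this gives (3.1). Below, $v_1$ and $v_2$ denote suitable levels.

Let $\alpha=1$ if $K_1>0$, and $\alpha=2$ otherwise. By Lemma B1(i), $1-r(t)\sim K_\alpha|t|^\alpha$ as $t\to0$. Fix a positive $\gamma\ne1$, and let $W$ be the process of Lemma A1 with $\kappa=\gamma^\alpha K_\alpha$. Its covariance function satisfies $1-r_\kappa(t)\sim\gamma^\alpha K_\alpha|t|^\alpha$. We can therefore fix the length $h$ of its time interval so small that on $[0,h]$

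$$r>0,\qquad r\ge r_\kappa\ \text{ if }\gamma>1,\qquad r\le r_\kappa\ \text{ if }\gamma<1.\tag{3.3}$$

By (A.1) and (3.2), for either value of $\alpha$ and every level $v$,

$$p(v):=P\Big[\max_{[0,h]}W>v\Big]\sim\gamma he^{-x}/T .\tag{3.4}$$

Given disjoint blocks $[a_k,a_k+h)$, let $I$ consist of all $(t,\sigma)\in G\times\{-1,1\}$ with $t$ in some block. Take independent copies $W_{k,\sigma}$ of $W$, one for each block and each sign, and put

$$V_{(t,\sigma)}=W_{k,\sigma}(t-a_k)\quad\text{for }t\text{ in the }k\text{th block}.$$

Then $D_{ij}=r_\kappa(t-t')$ if $i=(t,\sigma)$ and $j=(t',\sigma')$ share both block and sign, and $D_{ij}=0$ otherwise.

*Lower bound.* Take $\gamma>1$ and $a_k=kh$ for $0\le k\le T/h$. These blocks cover $[0,T]$. A pair sharing block and sign has $R_{ij}\ge D_{ij}$ by (3.3). Any other pair either has $R_{ij}\ge0=D_{ij}$ or is weak with $\rho=0$. Since $bv=o(u^{-2})$, Proposition 2.2 and then Proposition 2.4 give

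$$\begin{aligned}P[M_n\le v]&\ge P[\max U_i\le v_1]-o(1)\\&\ge P[\max V_i\le v_2]-o(1)\ \ge\ (1-p(v_2))^{2(T/h+1)}-o(1).\end{aligned}$$

By (3.4), the last expression tends to $\exp(-2\gamma e^{-x})$.

*Upper bound.* Take $\gamma<1$ and $a_k=kh/\gamma$ for $0\le k<J=\lfloor\gamma T/h\rfloor$. These blocks lie in $[0,T]$ and are separated by gaps of length $l=h/\gamma-h$. Pairs from different blocks are weak with $\rho=\sup_{|t|\ge l}|r(t)|$, which is less than 1 by Lemma B1(ii). Pairs from the same block have $R_{ij}\le D_{ij}$ by (3.3), whether or not their signs agree. Hence

$$\begin{aligned}P[M_n\le v]\le P[\max U_i\le v]&\le P[\max V_i\le v_1]+o(1)\\&\le(1-p(v_1+u^{-2}))^{2J}+o(1).\end{aligned}$$

The second inequality is Proposition 2.4. The third follows by applying (A.2) to each of the $2J=O(T)$ copies of $W$, since every point of a block is within $q$ of a grid point of that block. By (3.4), the last expression tends to $\exp(-2\gamma^2e^{-x})$.

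Letting $\gamma\to1$ in the two bounds completes the proof. ∎

APPLICATION. We deduce the Corollary. Under A4, Taylor's formula gives $\sup|Ef_n-f|=O(b^2)$. Replacing $Ef_n$ by $f$ in (1.2) therefore changes $M_n$ by $O((nb^5)^{1/2})$, which is $o(1/u)$ for $\delta>\frac15$. Since $M_n=O_p(u)$, it also follows that

$$\sup_{[0,1]}|f_n/f-1|=O_p(u(nb)^{-1/2})=o_p(u^{-2}).$$

So $f_n>0$ on $[0,1]$ with probability tending to one, and putting $f_n$ for $f$ in the denominator makes a further change of $o_p(1/u)$. Neither change affects (3.1).

## 4. Appendix A. On the maxima of two Gaussian processes

Let $\phi$ be the standard normal density. For $\kappa>0$ put

$$r_\kappa(t)=1-\kappa|t|\quad(\alpha=1),\qquad r_\kappa(t)=\cos\big((2\kappa)^{1/2}t\big)\quad(\alpha=2).$$

**LEMMA A1.** *For every sufficiently small $h>0$, there is a continuous centered Gaussian process $W$ on $[0,h]$ with covariance $r_\kappa(t-s)$. As $v\to\infty$,*

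$$P[\max W>v]\sim\begin{cases}h\kappa\,v\phi(v)&(\alpha=1),\\ h(2\kappa)^{1/2}(2\pi)^{-1}e^{-v^2/2}&(\alpha=2).\end{cases}\tag{A.1}$$

*Moreover, as $u\to\infty$,*

$$P\Big[\sup_{|t-s|\le u^{-10}}|W(t)-W(s)|>u^{-2}\Big]=o(e^{-u^2}).\tag{A.2}$$

PROOF. Suppose first that $\alpha=2$. Let $\omega=(2\kappa)^{1/2}$ and $\omega h<2\pi$. Let $(Q,\Theta)$, $0\le\Theta<2\pi$, be the polar coordinates of a standard normal vector in the plane, and put

$$W(t)=Q\cos(\omega t-\Theta).$$

This process is Gaussian with the required covariance. The angle $\Theta$ is uniform and independent of $Q$, and $P[Q>v]=e^{-v^2/2}$. If $\Theta\le\omega h$, the maximum of $W$ is $Q$. Otherwise the maximum is attained at $0$ or $h$. Hence

$$0\le P[\max W>v]-\frac{\omega h}{2\pi}e^{-v^2/2}\le2P[W(0)>v]=o(e^{-v^2/2}),$$

which is (A.1). Since $|W'|\le\omega Q$, the probability in (A.2) is at most $\exp\{-u^{16}/(2\omega^2)\}$.

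Now suppose that $\alpha=1$ and $\kappa h<2$. Let $\mu=(\kappa h/2)^{1/2}$ and $\nu=(1-\mu^2)^{1/2}$. Take a standard Brownian motion $B$ and an independent standard normal variable $N$, and put

$$W(t)=\mu[2B(t/h)-B(1)]+\nu N .$$

The covariance is $\mu^2(1-2|t-s|/h)+\nu^2=1-\kappa|t-s|$. The maximum is $\mu Q+\nu N$, where now $Q=2\max_{[0,1]}B-B(1)$.

By the reflection principle, $(\max_{[0,1]}B,\,B(1))$ has density $2(2m-y)\phi(2m-y)$ on $\{m\ge\max(y,0)\}$. In terms of $z=2m-y$, this region is $0\le m\le z$. So $Q$ has density $2z^2\phi(z)$ for $z>0$. Using $z^2+(v-\mu z)^2/\nu^2=v^2+(z-\mu v)^2/\nu^2$, we find that the density of $\max W$ at $v$ is

$$\int_0^\infty2z^2\phi(z)\,\frac1\nu\phi\Big(\frac{v-\mu z}{\nu}\Big)dz=2\phi(v)\,E(\mu v+\nu N)_+^2\sim\kappa h\,v^2\phi(v).$$

Integration from $v$ to $\infty$ gives (A.1).

For (A.2), cut $[0,h]$ into $O(u^{10})$ intervals of length $u^{-10}$, the last possibly shorter. On the event in (A.2), $W$ moves more than $u^{-2}/3$ from its initial value within one of these intervals. The increments of $W$ are those of a Brownian motion with variance $2\kappa$ per unit time. By the reflection principle, the probability is therefore at most $Cu^{10}\exp\{-u^6/(36\kappa)\}$. ∎

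## 5. Appendix B. Miscellanea

Part (i) below corresponds to Theorems B1 and B2 of [3]. We prove it directly.

**LEMMA B1.** *Assume A1, with $K_2<\infty$ if $K_1=0$. Let $\alpha=1$ if $K_1>0$, and $\alpha=2$ otherwise. Then:*

(i) *$K_\alpha>0$, and $1-r(t)\sim K_\alpha|t|^\alpha$ as $t\to0$;*

(ii) *$\sup_{|t|\ge l}|r(t)|<1$ for every $l>0$;*

(iii) *$\sum_{k\in\mathbb Z}|r(kq)|\le C/q$ for $0<q\le1$.*

PROOF. (i) The function $r$ is even, and

$$2\lambda(1-r(t))=\int[w(z+t)-w(z)]^2dz .$$

Let $t\downarrow0$. If $K_1>0$, the intervals $[-A-t,-A]$ and $[A-t,A]$ together contribute $t[w^2(-A)+w^2(A)]+o(t)$. The interval between them contributes at most

$$\sup_{-A\le z\le A-t}|w(z+t)-w(z)|\cdot t\int_{-A}^A|w'|=o(t).$$

If $K_1=0$, then $w$ is absolutely continuous on the line and $w'\in L^2$. Translation is continuous in $L^2$, so

$$t^{-1}[w(\cdot+t)-w]=\int_0^1w'(\cdot+st)\,ds\to w'\quad\text{in }L^2 .$$

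In this case $K_2>0$, because $w$ is not constant.

(ii) Since $w\in L^2$, the function $r$ is continuous and vanishes at infinity. By the Schwarz inequality, $|r(t)|\le1$. Equality at some $t\ne0$ would give $w(\cdot+t)=\pm w$ almost everywhere, which is impossible for a nonzero integrable function.

(iii) The value of $|w|$ at the left end of an interval is at most its average over the interval plus the variation of $w$ there. Summing over consecutive intervals of length $q$ gives

$$\sum_k|w(z+kq)|\le q^{-1}\int|w|+C$$

for every $z$. Multiply by $|w(z)|/\lambda$ and integrate. ∎
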